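\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\bh{\mathbf{h}} \def\tbh{\widetilde{\mathbf{h}}} \def\hbh{\widehat{\mathbf{h}}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\bw{\mathbf{w}} \def\bb{\mathbf{b}} \def\bg{\mathbf{g}}
\def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}} \def\bQ{\mathbf{Q}} \def\bI{\mathbf{I}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bM{\mathbf{M}} \def\bG{\mathbf{G}}
\def\sH{\mathsf{H}} \def\sT{\mathsf{T}} \def\mE{\mathbb{E}} \def\mR{\mathbb{R}}
\def\cI{\mathcal{I}} \def\cC{\mathcal{C}} \def\cP{\mathcal{P}} \def\cF{\mathcal{F}}
\def\CN{\mathcal{CN}} \def\tr{\operatorname{tr}}

\begin{document}
\title{Server-Powered Federated Edge Learning Without Free Channel Knowledge: Exact Large-Array Tradeoffs Between Computation, Communication and Power Transfer}
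\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that powers its learning devices by energy beamforming must know their channels, and the devices pay for that knowledge with the energy that the beam delivers. We determine how much is left for learning. The model has a fixed number of devices with orthogonal uplinks, Rayleigh block fading, bounded transmit energy per block, unlimited batteries, and a free downlink. The number $L$ of server antennas grows, with about $\beta L$ uplink symbols per block and radiated energy proportional to $1/L$. For every $\beta\in(0,\infty)$ and every correlation between the uplink and power-transfer channels, we find the exact limiting region of computation energies and upload rates. The converse covers all interactive protocols. Its main step shows that feedback cannot shift the outlying singular value of the received block. The region has a sharp threshold in a dimensionless loop gain, below which a device retains a vanishing fraction of the energy that ideal beamforming would give it. For independent channels the threshold is at least $3.35$, and its minimum is reached once $\beta\ge3.22$. For smooth, strongly convex losses in fixed dimension, with Lipschitz Hessians and bounded gradient noise, we obtain the exact limiting constant in the minimax convergence rate.
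\end{abstract}

\section{Introduction}
\emph{Federated edge learning} (FEEL) keeps the training data at the devices, and so it also places the energy cost of training on them. Zeng, Du and Huang \cite{ZDH} proposed to cover this cost by \emph{wireless power transfer} (WPT), and asked how convergence depends on the power supplied. When the server is the power source, their bound on the gradient norm contains a term inversely proportional to the cube root of that power. The bound concerns one algorithm, and it assumes that each energy beam is perfectly matched to its channel.

The matched beam has a cost. In \cite{ZDH}, the WPT channel and the uplink channel lie in different bands and fade independently. The server can therefore learn the WPT channel only from a description sent by the device. This description crosses an uplink that is also unknown, and it is sent with energy that came from earlier beams. The tradeoff between learning and WPT depends on whether this loop can sustain itself and on the surplus that it leaves.

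The cost of channel acquisition in WPT has been studied within particular families of protocols. For reciprocal channels, Zeng and Zhang \cite{ZZ} maximize the harvested energy net of pilot energy, and Yang \emph{et al.} \cite{YHZG} solve the fixed-point equation that links pilots to harvest. These are the closest works to ours; see also \cite{KBL,KYH}. Limited-feedback designs appear in \cite{CYZ,XZ}. Such analyses do not bound what another protocol could achieve. Converse theorems are available for related problems, including remote charging without beam steering \cite{SOP} and beamforming limited by training time \cite{Chen}. A converse for the present problem must allow one waveform to act as pilot, channel description and data, and must allow it to adapt to everything the server has received.

We prove such a converse, together with a matching scheme, in the large-array model of Section II. The contributions are as follows.
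\begin{enumerate}
\item {\bf Information Budget of a Block}: A transmission of normalized energy $s$ conveys at most $L\cI(s)$ nats to first order, for an explicit function $\cI$. We determine exactly how this budget can be divided between data and beam accuracy. Without feedback, $\cI$ is the known mutual information of rank-one matrix estimation \cite{Miolane}. The new steps are an isotropic law for inputs that depend causally on the noise, and a lower bound on the channel information that every input must reveal.
\item {\bf Computation-Communication Region}: Theorem \ref{thm:region} gives the limiting region for every uplink block length proportional to $L$. It covers independent, partly reciprocal and reciprocal channels. The region is attained by beaming to one device at a time. A device can sustain a positive computation energy only if its loop gain exceeds an explicit threshold.
\item {\bf Optimal Learning-WPT Tradeoff}: For the strongly convex problems of Assumption \ref{ass}, Theorem \ref{thm:learn} gives the minimax convergence rate with its exact constant. The infimum runs over all learning algorithms, codes, beamformers and energy policies. Training time tends to infinity first and the array size second.
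\end{enumerate}

Section II sets up the models. Section III treats a single block, and Section IV derives the tradeoffs. Section V evaluates them numerically, and Section VI lists what remains open. The longer proofs are in the Appendix.

\section{Mathematical Models}
A server with $L$ antennas serves $K$ single-antenna devices at fixed, known distances $r_k$. Both directions have path gain $r_k^{-\alpha}$. Time consists of $N$ coherence blocks of duration $T$. Information is measured in nats, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Transmission and WPT Models}
In each block, device $k$ has a WPT channel $\tbh_k$ and an uplink channel
\begin{equation}
\bh_k=\sqrt{1-\kappa}\,\tbh_k+\sqrt{\kappa}\,\bm\xi_k .
\end{equation}
The vectors $\tbh_k$ and $\bm\xi_k$ are $\CN(\mathbf0,\bI_L)$, independent of each other and across devices and blocks. The parameter $\kappa\in[0,1]$ measures the lack of reciprocity. The independent channels of \cite{ZDH} correspond to $\kappa=1$.

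Each device has its own sub-band, with $n$ symbols per block. We measure the energy of device $k$ in units of $N_0r_k^\alpha$ joules, where $N_0$ is the noise spectral density. The server then receives
\begin{equation}
\by_{k,t}=\bh_kx_{k,t}+\bz_{k,t},\qquad t=1,\dots,n,
\end{equation}
with independent $\CN(\mathbf0,\bI_L)$ noise. The device spends $S_k=\sum_t|x_{k,t}|^2$, which its amplifier limits to a constant $\bar S$.

After the uplink symbols, the server radiates at most $E_0$ joules with normalized covariance $\bQ\succeq\mathbf0$, $\tr\bQ\le1$. If $\rho$ is the conversion efficiency, device $k$ harvests
\begin{equation}
\frac{\Lambda_k}{L}\,\tbh_k^\sH\bQ\tbh_k\ \text{ units},\qquad\text{where}\quad \Lambda_k=\frac{\rho E_0L}{N_0r_k^{2\alpha}} .
\end{equation}
We call $\Lambda_k$ the \emph{loop gain}. It is the mean harvest under a perfectly matched beam. Batteries are unlimited and start empty. Harvested energy can be spent from the next block on.

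We study the limit $L\to\infty$ with $n/L\to\beta\in(0,\infty)$ and $E_0\propto1/L$, so that the loop gains are fixed. All other parameters are fixed, and $\bar S\ge\max_k\Lambda_k$.

\subsection{Protocols}
All nodes share a random seed. The server acts on the seed and on the outputs it has received, and has no other channel knowledge. The downlink is free and noiseless. Accordingly, a device may act on the seed, its private data and randomness, its present and past WPT channels, and all earlier outputs of all sub-bands. Devices are charged only for radiated energy and gradient computation.

\begin{definition}
Let $\cC_L$ be the set of $(e_k,R_k)_{k\le K}\in\mR_+^{2K}$ for which there are $N$-block protocols with the following property. With probability tending to one as $N\to\infty$, every device $k$ spends at least $N(e_k-o(1))$ units on computation and delivers a uniform message of $NL(R_k-o(1))$ nats. The messages are independent.
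\end{definition}

\subsection{Local-Computation and Learning Models}
As in \cite{ZDH}, a processor running at speed $f$ draws power $C_kf^3$, and one sample gradient takes $W$ operations. A constant speed is best, by H\"older's inequality. Hence $e$ units of energy in a block pay for
\begin{equation}
\varphi_k(e)=\frac1W\left(\frac{eN_0r_k^\alpha T^2}{C_k}\right)^{1/3}
\end{equation}
sample gradients. Unfinished work carries over to the next block. The global loss is $F=\frac1K\sum_kF_k$ on $\mR^d$, and the local losses $F_k$ may differ.

\begin{assumption}\label{ass}
Fix $d$, $0<\mu_0\le\mu$, $\mu_1>0$, $\sigma_k>0$ and $\Phi>\max_k\sigma_k$. The Hessian of $F$ is $\mu_1$-Lipschitz and satisfies $\mu_0\bI\preceq\nabla^2F\preceq\mu\bI$. The minimizer satisfies $\|\bw^*\|\le\Phi$. Device $k$ accesses its data only by evaluating gradients on fresh independent samples. An evaluation at $\bw$ returns $\bg$ with
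\[
\mE\bg=\nabla F_k(\bw),\qquad \mE\|\bg-\nabla F_k(\bw)\|^2\le\sigma_k^2,\qquad \|\bg-\nabla F(\bw)\|\le\Phi .
\]
\end{assumption}

Let $\widehat\bw$ be the server's output after $N$ blocks. The \emph{minimax error} is
\begin{equation}
\mathcal R_L(N)=\inf_{\text{protocols}}\ \sup_{\text{problems}}\ \mE\|\nabla F(\widehat\bw)\|^2,
\end{equation}
where the problems are those satisfying Assumption \ref{ass}.

\section{The Information Budget of a Coherence Block}
This section considers one device and one block, so that $\bY=\bh\bx^\sT+[\bz_1,\dots,\bz_n]$. A \emph{strategy} consists of inputs $x_t=x_t(\tbh,\by_1,\dots,\by_{t-1})$ with $S=\|\bx\|^2\le\bar S$, and a unit beam $\bu(\bY)$. Its \emph{alignment} is
\[
a=|\tbh^\sH\bu|^2/\|\tbh\|^2 .
\]
We append $\lceil\sqrt n\rceil$ silent symbols to every strategy and still call the length $n$. This changes neither the strategy's performance nor $\beta$. The symbol $o_P(1)$ denotes convergence to zero in probability along an arbitrary sequence of strategies, so all such statements are uniform over strategies.

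We write $p(\cdot)$ and $p(\cdot|\cdot)$ for densities under the strategy. We write $q_s$ for the density of $\bY$ when $\bx$ is independent of the channel and noise and is uniform on the sphere of radius $\sqrt s$. This is the isotropic input of \cite{MH}, and $q_0$ is the density of pure noise. Define
\begin{equation}\label{eq:I}
\cI(s)=\begin{cases}s,&s\le\sqrt\beta,\\[1mm]
\displaystyle\ln\frac{s(1+s)}{s+\beta}+\beta\ln\frac{s(s+\beta)}{\beta(1+s)}+\frac\beta s,&s>\sqrt\beta.\end{cases}
\end{equation}
This function is continuous, and $\cI'(s)=1-\frac{(s^2-\beta)^2}{s^2(1+s)(s+\beta)}$ for $s>\sqrt\beta$. Thus $\frac1{1+s}<\cI'(s)\le1$, and $\ln(1+s)<\cI(s)\le s$, for all $s>0$.

\subsection{The Received Block Under Feedback}
Put $\lambda(\zeta)=(1+\zeta)(1+\beta/\zeta)$. For inputs that are independent of the noise, the next lemma is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. With feedback, the input can be strongly correlated with the noise matrix. Causality turns out to be enough for the same conclusion.

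\begin{lemma}[Outlier Under Feedback]\label{lem:outlier}
Let each $x_t$ be a function of $\bh,\tbh,\bz_1,\dots,\bz_{t-1}$ and of further randomness, where the channels and this randomness are jointly independent of the noise. Suppose that $S\le\bar S$ and that the last $m$ symbols carry energy $o_P(1)$, where $m\to\infty$ and $m=o(n)$. Then
\[
\|\bY\|^2/L=\lambda\big(\max\{S,\sqrt\beta\}\big)+o_P(1).
\]
\end{lemma}

\begin{lemma}[Total Budget]\label{lem:budget}
Under the hypotheses of Lemma \ref{lem:outlier}, let $s\in[0,\bar S]$ be possibly random, with $s=S+o_P(1)$. Then
\[
\frac1L\ln\frac{q_0(\bY-\bh\bx^\sT)}{q_s(\bY)}=\cI(S)+o_P(1).
\]
\end{lemma}
\begin{proof}[Proofs] See Appendices \ref{app:outlier} and \ref{app:budget}.\end{proof}

\subsection{Claims on the Budget}
The next lemma is a change-of-measure form of the spherical-cap bound for limited feedback \cite{MSEA}.

\begin{lemma}[Price of a Beam]\label{lem:beam}
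Let $L\ge3$. Let a random element $X$ determine a vector $\mathbf f\sim\CN(\mathbf0,\bI_L)$, and let $Y$ have conditional density $p(Y|X)$. Let $a$ be the squared cosine between $\mathbf f$ and a unit vector computed from $Y$. For every probability density $q'$ and every $t>0$,
\[
\Pr\left\{(L-2)\ln\frac1{1-a}>\ln\frac{p(Y|X)}{q'(Y)}+t\right\}\le Le^{-t}.
\]
\end{lemma}
\begin{proof}
If $Y$ is drawn from $q'$ independently of $X$, then $a$ has density $(L-1)(1-a)^{L-2}$. Under the true law, therefore, $\mE[(1-a)^{-(L-2)}q'(Y)/p(Y|X)]\le L-1$. Apply Markov's inequality.
\end{proof}

Part of the budget always goes into revealing the uplink channel, whether or not that information is useful.

\begin{lemma}[Unavoidable Leakage]\label{lem:leak}
Every strategy satisfies
\begin{align}
\frac1L\ln\frac{p(\bY|\bh,\tbh)}{p(\bY|\tbh)}&=\ln(1+\kappa S)+o_P(1),\label{eq:leak1}\\
\frac1L\ln\frac{p(\bY|\bh,\tbh)}{p(\bY)}&\ge\ln(1+S)-o_P(1).\label{eq:leak2}
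\end{align}
\end{lemma}
\begin{proof} See Appendix \ref{app:leak}.\end{proof}

\subsection{The Single-Block Tradeoff}
\begin{definition}
A triple $(s,\theta,R)\in[0,\bar S]\times[0,1)\times\mR_+$ of transmit energy, alignment and rate is \emph{admissible} if
\begin{equation}\label{eq:adm}
R+\max\left\{\ln\frac{1+\kappa s}{1-\theta},\ \ln(1+s)\right\}\le\cI(s).
\end{equation}
\end{definition}
The admissible triples form a compact set. The largest admissible alignment at energy $s$ is
\begin{equation}
\Theta(s)=1-(1+\kappa s)e^{-\cI(s)} .
\end{equation}
The two constraints in \eqref{eq:adm} are analogous to those for conveying \cite{SCCK} and masking \cite{MS} an additive channel state. Here the state multiplies the input.

\begin{proposition}[Converse for a Block]\label{prop:conv}
Let $q=\frac1{L+1}\sum_{j=0}^Lq_{j\bar S/L}$ and $\varrho=\frac1L\ln\frac{p(\bY)}{q(\bY)}$. There are numbers $\varepsilon_L\to0$ such that every strategy has a random admissible triple $(S,\theta,R)$, with $S$ its transmit energy, for which
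\[
\mE(a-\theta)^++\mE(\varrho-R)^+\le\varepsilon_L .
\]
\end{proposition}

\begin{proposition}[Scheme for a Block]\label{prop:ach}
Let $(s,\theta,R)$ be admissible and $\delta>0$. For all large $L$ there is a random code of energy $s$ with three properties. It carries at least $L(R-\delta)^+$ nats, its error probability is less than $\delta$, and it produces a beam with $\mE|\tbh^\sH\bu|^2\ge L(\theta-\delta)$. The code uses no output feedback. The joint law of the error event and of $|\tbh^\sH\bu|$ does not depend on the message.
\end{proposition}
\begin{proof}[Proofs] See Appendices \ref{app:conv} and \ref{app:ach}.\end{proof}

\section{Optimal Learning-WPT Tradeoff}
\subsection{Computation-Communication Region}
Let $\cP$ be the set of vectors $(\Lambda_k\theta_k-s_k,R_k)_{k\le K}$ in which every $(s_k,\theta_k,R_k)$ is admissible and at most one $\theta_k$ is nonzero. Such a vector describes a block in which one device is served. Put
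\begin{equation}
\cC=\big(\operatorname{conv}\cP-\mR_+^{2K}\big)\cap\mR_+^{2K}.
\end{equation}
Define the \emph{surplus} and the \emph{critical loop gain} by
\begin{equation}\label{eq:psi}
\psi(\Lambda)=\max_{s\ge0}\{\Lambda\Theta(s)-s\},\qquad \Lambda_{\rm c}=\inf_{s>0}\frac{s}{\Theta(s)} .
\end{equation}
Thus $\psi(\Lambda)>0$ exactly when $\Lambda>\Lambda_{\rm c}$.

\begin{lemma}\label{lem:face}
A nonnegative vector $(e_k,0)_k$ lies in $\cC$ if and only if $e_k\le\tau_k\psi(\Lambda_k)$ for some probability vector $\tau$. If $\Lambda_k\le\Lambda_{\rm c}$, every point of $\cC$ has $e_k=R_k=0$.
\end{lemma}
\begin{proof}
An admissible triple has $\theta\le\Theta(s)$, with strict inequality if $R>0$. In a point of $\cP$, the served device therefore nets at most $\psi(\Lambda_k)$ and the others net at most zero. Both values are attained, because a maximizer in \eqref{eq:psi} has $s\le\Lambda_k\le\bar S$. If $\psi(\Lambda_k)=0$, the net energy of device $k$ is never positive, and it is negative whenever $R_k>0$.
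\end{proof}

\begin{theorem}[Computation-Communication Region]\label{thm:region}
In the model of Section II, for every $\kappa\in[0,1]$ and $\beta\in(0,\infty)$, the regions $\cC_L$ converge to $\cC$. That is, every limit point of a sequence of points of $\cC_L$ lies in $\cC$, and every point of $\cC$ is the limit of such a sequence.
\end{theorem}
\begin{proof} See Appendix \ref{app:region}.\end{proof}

\subsection{Minimax Convergence}
\begin{theorem}[Learning-WPT Tradeoff]\label{thm:learn}
In the model of Section II and under Assumption \ref{ass},
\[
\lim_{L\to\infty}\liminf_{N\to\infty}N\mathcal R_L(N)=\lim_{L\to\infty}\limsup_{N\to\infty}N\mathcal R_L(N)=V,
\]
where
\begin{equation}\label{eq:V}
V=\frac{W}{K^2T^{2/3}}\left[\sum_{k=1}^K\left(\frac{\sigma_k^6C_k}{N_0r_k^\alpha\,\psi(\Lambda_k)}\right)^{1/4}\right]^{4/3}.
\end{equation}
In particular, $V=\infty$ if and only if $\Lambda_k\le\Lambda_{\rm c}$ for some $k$.
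\end{theorem}
\begin{proof} See Appendix \ref{app:learn}.\end{proof}

The system parameters enter as follows.
\begin{itemize}
\item (Radiated energy). Free channel knowledge would put $\Lambda_k$ in place of $\psi(\Lambda_k)$, which gives a cube-root law as in \cite{ZDH}. Since $\psi(\Lambda)/\Lambda\to1$ as $\Lambda\to\infty$, that law is accurate at large loop gain. However, $V$ diverges at a positive value of $E_0L$, and a single device below the threshold is enough to cause this.

\item (Independent channels). For $\kappa=1$ we have $\Theta(s)\le1-(1+s)e^{-s}$, with equality for $s\le\sqrt\beta$. Let $s_{\rm c}\approx1.793$ be the positive root of $e^s=1+s+s^2$. Then
\[
\Lambda_{\rm c}\ge e^{s_{\rm c}}/s_{\rm c}\approx3.351,
\]
with equality if $\beta\ge s_{\rm c}^2\approx3.216$. Moreover $\Theta(s)\le s^2/2$, so a profitable transmission needs $s>2/\Lambda$. The optimal transmit energy therefore jumps at the threshold.

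\item (Reciprocity). For $\kappa=0$ we have $\Lambda_{\rm c}=1$. The pilot scheme of \cite{ZZ} has large-array surplus $\max_s\{\Lambda s/(1+s)-s\}=(\sqrt\Lambda-1)^2$ for $\Lambda>1$. This is the limit of $\psi$ as $\beta\to0$. It is strictly smaller than $\psi$ for every $\beta>0$, since $\cI(s)>\ln(1+s)$.

\item (Scheduling). The optimal fractions of blocks are $\tau_k\propto\sigma_k^{3/2}C_k^{1/4}(r_k^\alpha\psi(\Lambda_k))^{-1/4}$. The exponents of $\sigma_k$ and $C_k$ are those of the power allocation in \cite{ZDH}. Here they divide time. Dividing power instead would make every device pay for a beam in every block, and $\psi(\tau\Lambda)<\tau\psi(\Lambda)$ for $0<\tau<1$ and $\Lambda>\Lambda_{\rm c}$.
\end{itemize}

\section{Numerical Examples}
The following numbers evaluate the limiting formulas and are not simulations. Take $\kappa=1$ and $\Lambda>3.351$, and let $s$ be the larger root of $\Lambda se^{-s}=1$. If $\beta\ge s^2$, then $\psi(\Lambda)=\Lambda-1-s-1/s$. The last row of the table is the factor by which channel acquisition multiplies $V$ when all loop gains are equal.
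\begin{center}
\begin{tabular}{l|cccc}
Loop gain $\Lambda$&4&5&10&100\\\hline
Transmit energy $s$&2.15&2.54&3.58&6.47\\
Surplus $\psi(\Lambda)$&0.38&1.06&5.14&92.4\\
Penalty $(\Lambda/\psi)^{1/3}$&2.2&1.7&1.25&1.03
\end{tabular}
\end{center}
The experiments of \cite{ZDH} use $L=64$, $\alpha=3.8$ and $N_0=-80$ dBm/Hz. With the illustrative choices $\rho E_0=1$ mJ and $n=500$, the threshold corresponds to a distance of about $17$ m. This lies between the two cell radii at which \cite{ZDH} tests server-WPT.

\section{Concluding Remarks}
We have determined, in the large-array limit, the energy that server-powered devices can devote to learning when they must also pay to steer the beam. Several questions remain. Theorem \ref{thm:region} does not depend on the learning task, but Theorem \ref{thm:learn} uses strong convexity, and we do not determine the minimax rate for the nonconvex losses of \cite{ZDH}. We give no error bounds at finite $L$. The random codes are expensive to implement. Charging for their processing or for downlink reception would leave the converse valid, but it might no longer be tight. Mobility and over-the-air aggregation are outside the model.

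\appendix
\subsection{Proof of Lemma \ref{lem:outlier}}\label{app:outlier}
We use three standard facts \cite{BS} about an $(L-1)\times n$ matrix $\bZ$ with independent $\CN(0,1)$ entries. The spectral distribution of $\bZ^\sH\bZ/L$ converges to the Marchenko--Pastur law $\nu$. Its largest eigenvalue converges to $\lambda(\sqrt\beta)$. Finally,
\begin{equation}\label{eq:stieltjes}
\int\frac{d\nu(t)}{\lambda(\zeta)-t}=\frac1{\zeta+\beta},\qquad\zeta>\sqrt\beta .
\end{equation}

Rotate the antenna coordinates so that $\bh$ lies along the first axis. Let $(z_{1,t})_t$ be the first row of the noise and $\bZ$ the remaining rows. Then
\begin{equation}\label{eq:rankone}
\bY^\sH\bY/L=\bZ^\sH\bZ/L+\bv\bv^\sH,\qquad \bar v_t=(\|\bh\|x_t+z_{1,t})/\sqrt L .
\end{equation}
The sum $\sum_t\bar x_tz_{1,t}$ is a martingale with second moment at most $\bar S$. Hence $\|\bv\|^2=S+\beta+o_P(1)$.

Let $\cF_0$ be generated by the channels, the further randomness and the first row of the noise. It is independent of $\bZ$. Each $v_t$ is a function of $\cF_0$ and of the first $t-1$ columns of $\bZ$. Also $\|\bv\|\le c_0$, where
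\[
c_0=\big(\sqrt{\bar S}\,\|\bh\|+\|(z_{1,t})_t\|\big)/\sqrt L
\]
is $\cF_0$-measurable and bounded in probability.

Fix $\zeta>\sqrt\beta$. Let $\phi$ be a bounded continuous function that equals $1/(\lambda(\zeta)-t)$ on a neighbourhood of $[0,\lambda(\sqrt\beta)]$, and put $\bG=\phi(\bZ^\sH\bZ/L)$. We claim that
\begin{equation}\label{eq:iso}
\bv^\sH\bG\bv=\frac{S+\beta}{\zeta+\beta}+o_P(1).
\end{equation}
The last $m$ coordinates of $\bv$ have norm $o_P(1)$, so we may set them to zero when proving this.

\emph{Diagonal terms.} The law of $\bZ^\sH\bZ$ is unitarily invariant. Concentration on the sphere and a union bound give $\max_t|G_{tt}-\frac1n\tr\bG|=o_P(1)$. By \eqref{eq:stieltjes}, the diagonal terms sum to the right side of \eqref{eq:iso}.

\emph{Off-diagonal terms.} These sum to $2\operatorname{Re}\sum_tX_t$, where $X_t=\bar v_t\sum_{j<t}G_{tj}v_j$. Reversing the sign of column $t$ of $\bZ$ preserves its law and leaves $v_1,\dots,v_t$ unchanged. It reverses the off-diagonal entries in row and column $t$ of $\bG$, and no others. It therefore reverses $X_t$ and fixes $X_j$ for $j<t$. So the $X_t$ are orthogonal given $\cF_0$.

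Let $\bv_{<t}$ be $\bv$ with coordinates $t,\dots,n$ set to zero. Condition on $\cF_0$ and on the first $t-1$ columns. The remaining columns are exchangeable, and hence so are coordinates $t,\dots,n$ of $\bG\bv_{<t}$. Their squared moduli sum to at most $\|\phi\|_\infty^2c_0^2$. The conditional second moment of $X_t$ is thus at most $|v_t|^2\|\phi\|_\infty^2c_0^2/(n-t+1)$. Since $v_t=0$ for $t>n-m$,
\[
\mE\Big[\big|\textstyle\sum_tX_t\big|^2\,\Big|\,\cF_0\Big]\le\|\phi\|_\infty^2c_0^4/m .
\]
This proves \eqref{eq:iso}.

With probability tending to one, $\bG=(\lambda(\zeta)\bI-\bZ^\sH\bZ/L)^{-1}\succ\mathbf0$. On that event, \eqref{eq:rankone} shows that $\|\bY\|^2/L>\lambda(\zeta)$ if and only if $\bv^\sH\bG\bv>1$. Apply \eqref{eq:iso} on an arbitrarily fine finite grid of values of $\zeta$. Since $\lambda$ is continuous and increasing on $[\sqrt\beta,\infty)$ and $\|\bY\|\ge\|\bZ\|$, the lemma follows.

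\subsection{Proof of Lemma \ref{lem:budget}}\label{app:budget}
First,
\begin{equation}\label{eq:l0}
\frac1L\ln\frac{q_0(\bY-\bh\bx^\sT)}{q_0(\bY)}=\frac{S\|\bh\|^2}L+\frac2L\operatorname{Re}\sum_t\bar x_t\bh^\sH\bz_t=S+o_P(1),
\end{equation}
because the martingale in the middle has second moment $O(1/L)$. The expression is also bounded in mean square. It remains to show that
\begin{equation}\label{eq:J}
\frac1L\ln\frac{q_s(\bY)}{q_0(\bY)}=S-\cI(S)+o_P(1).
\end{equation}
Integrating out the Gaussian channel expresses the ratio as a spherical integral, as in \cite{OMH}:
\[
\frac{q_s(\bY)}{q_0(\bY)}=(1+s)^{-L}\,\mE_\bv\exp\Big(\frac s{1+s}\|\bY\bv\|^2\Big),
\]
where $\bv$ is now uniform on the unit sphere of $\mathbb C^n$.

We use the rank-one theorem of Guionnet and Ma\"ida \cite[Theorem 6]{GM}. Suppose that the spectral distributions of $n\times n$ Hermitian matrices $\bA$ converge to $\nu$, that their smallest eigenvalues converge to a finite limit, and that their largest eigenvalues converge to $\lambda_*<\infty$. Then, for $\gamma>0$,
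\begin{equation}\label{eq:GM}
\frac1n\ln\mE_\bv e^{n\gamma\bv^\sH\bA\bv}\to\inf_{y>\lambda_*}\Big\{\gamma y-1-\ln\gamma-\int\ln(y-t)\,d\nu(t)\Big\}.
\end{equation}
Take $\bA=\bY^\sH\bY/L$. Its spectral distribution tends to the Marchenko--Pastur law by \eqref{eq:rankone}, and Lemma \ref{lem:outlier} gives its largest eigenvalue. The left side of \eqref{eq:J} is Lipschitz in $s$ with constant $1+\|\bA\|$. By passing to subsequences, it suffices to consider deterministic sequences along which $s$ and $S$ have a common limit, again called $s$, and $\lambda_*=\lambda(\max\{s,\sqrt\beta\})$. The case $s=0$ follows from the Lipschitz bound.

For $s>0$, put $\gamma=s/(\beta(1+s))$ and $y=\lambda(\zeta)$. Integrating \eqref{eq:stieltjes}, and fixing the constant as $\zeta\to\infty$, gives
\[
\beta\int\ln(\lambda(\zeta)-t)\,d\nu(t)=\ln\zeta+\frac\beta\zeta+(\beta-1)\ln(\zeta+\beta).
\]
The objective in \eqref{eq:GM} has derivative $\gamma-1/(\zeta+\beta)$ in $y$, which has the sign of $\zeta-\beta/s$. Its minimum over $\zeta\ge\max\{s,\sqrt\beta\}$ is therefore at $\zeta=\beta/s$ if $s\le\sqrt\beta$, and at $\zeta=s$ otherwise. In both cases $\beta\gamma\lambda(\zeta)=s+\beta$. The limit of the left side of \eqref{eq:J} is thus
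\[
s-\ln(1+s)-\beta\ln\gamma-\ln\zeta-\frac\beta\zeta-(\beta-1)\ln(\zeta+\beta).
\]
This equals $0$ in the first case and $s-\cI(s)$ in the second, which proves \eqref{eq:J}.

\subsection{Proof of Lemma \ref{lem:leak}}\label{app:leak}
The inputs are functions of $(\tbh,\bY)$. Given that pair, $\bm\xi$ is therefore Gaussian with covariance $\bI/(1+\kappa S)$. Let $\bm\xi'\sim\CN(\mathbf0,\bI)$ be its standardized residual. By Bayes' rule, the logarithm in \eqref{eq:leak1} equals
\[
L\ln(1+\kappa S)+\|\bm\xi\|^2-\|\bm\xi'\|^2 .
\]
Both squared norms are $L+o_P(L)$, which proves \eqref{eq:leak1}.

For \eqref{eq:leak2}, realize the outputs as the unit increments of
\[
d\mathsf Y_t=\bb_t\,dt+d\mathsf B_t,\qquad \bb_t=\bh x_{\lceil t\rceil},\qquad 0\le t\le n,
\]
where $\mathsf B$ is a standard complex Brownian motion. Let $j_t$ be the information density between $(\bh,\tbh)$ and the path up to time $t$. At time $n$ the likelihood ratios depend only on the unit increments, so $j_n$ is the logarithm in \eqref{eq:leak2}.

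Put $\widehat\bb_t=\mE[\bb_t|\mathsf Y_{[0,t]}]$. The drift is causal and $\mE\int_0^n\|\bb_t\|^2dt\le L\bar S$. The likelihood formula for the Gaussian channel with feedback \cite{KZZ} therefore gives
\[
j_t=LA_t+2\operatorname{Re}\int_0^t(\bb-\widehat\bb)^\sH d\mathsf B,\qquad A_t=\frac1L\int_0^t\|\bb_\tau-\widehat\bb_\tau\|^2d\tau .
\]
By Doob's inequality, $\sup_t|j_t/L-A_t|=o_P(1)$.

Let $a_t$ be the squared cosine between $\bh$ and $\widehat\bb_t$, using a fixed direction when $\widehat\bb_t=\mathbf0$. The distance from $\bb_t$ to the line in that direction gives
\[
\|\bb_t-\widehat\bb_t\|^2\ge|x_{\lceil t\rceil}|^2\|\bh\|^2(1-a_t).
\]
Fix $\delta>0$, and call $t$ \emph{bad} if $(L-2)\ln\frac1{1-a_t}>j_t+\delta L$. By Lemma \ref{lem:beam} and Fubini's theorem, the bad times have expected measure at most $nLe^{-\delta L}$. Since $|x_t|^2\le\bar S$, the energy sent at bad times is at most $\delta$ with probability tending to one. With probability tending to one we also have $\|\bh\|^2\ge e^{-\delta}L$ and $\sup_t|j_t/L-A_t|\le\delta$.

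Put $c=L/(L-2)$, and let $L\ge6$. On these events, almost every time that is not bad satisfies
\[
\frac d{dt}e^{cA_t}\ge e^{-4\delta}|x_{\lceil t\rceil}|^2 .
\]
The function $A_t$ is nondecreasing, so integration gives $e^{cA_n}\ge1+e^{-4\delta}(S-\delta)$. Since $c\to1$ and $\delta$ is arbitrary, \eqref{eq:leak2} follows.

\subsection{Proof of Proposition \ref{prop:conv}}\label{app:conv}
We have $p(\bY|\bh,\tbh)=q_0(\bY-\bh\bx^\sT)$. Also $q\ge q_s/(L+1)$ for the grid point $s$ nearest to $S$. Lemma \ref{lem:budget} and \eqref{eq:leak1} give
\begin{align}
\frac1L\ln\frac{p(\bY|\bh,\tbh)}{q(\bY)}&\le\cI(S)+o_P(1),\label{eq:c1}\\
\frac1L\ln\frac{p(\bY|\tbh)}{q(\bY)}&\le\cI(S)-\ln(1+\kappa S)+o_P(1).\label{eq:c2}
\end{align}
Apply Lemma \ref{lem:beam} with $X=\tbh$ and $q'=q$. Together with \eqref{eq:c2}, it shows that $\ln\frac1{1-a}$ is bounded in probability and that $a\le\Theta(S)+o_P(1)$. Apply the lemma again with $q'=p$ and subtract from \eqref{eq:c2}. This gives
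\[
\varrho\le\cI(S)-\ln\frac{1+\kappa S}{1-a}+o_P(1).
\]
Subtracting \eqref{eq:leak2} from \eqref{eq:c1} gives $\varrho\le\cI(S)-\ln(1+S)+o_P(1)$.

Put $\theta=\min\{a,\Theta(S)\}$, and let $R\ge0$ give equality in \eqref{eq:adm} with $s=S$. Then $(a-\theta)^+$ and $(\varrho-R)^+$ are $o_P(1)$. The first is bounded. For the second, note that
\[
\varrho\le\frac1L\ln\frac{p(\bY|\bh,\tbh)}{q_0(\bY)}+\frac1L\ln\frac{p(\bY)}{p(\bY|\bh,\tbh)}+\frac{\ln(L+1)}L .
\]
The first term is bounded in mean square by \eqref{eq:l0}. The second exceeds $t$ with probability at most $e^{-Lt}$. Hence $\varrho^+$ is uniformly integrable, and both expectations tend to zero. The sequence of strategies was arbitrary, so the convergence is uniform.

\subsection{Proof of Proposition \ref{prop:ach}}\label{app:ach}
The scheme is a hybrid code \cite{MLK} with a likelihood encoder \cite{SCP}. The case $s=0$ is trivial. For $s>0$, take a small $\epsilon>0$ with $3\epsilon\le\cI(s)-\ln(1+s)$, and put $R'=(R-3\epsilon)^+$. Choose $D\in(0,1]$ such that
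\begin{equation}\label{eq:D}
\ln\frac{1+s\upsilon}{D}=\cI(s)-R'-3\epsilon,\qquad\text{where }\upsilon=\kappa+(1-\kappa)D .
\end{equation}
This is possible because the left side is continuous, equals $\ln(1+s)$ at $D=1$, and diverges as $D\to0$.

\emph{Encoding.} There are $\lceil e^{LR'}\rceil$ messages. For each, draw $\lceil e^{L(\ln(1/D)+\epsilon)}\rceil$ independent pairs $(\hbh,\bx)$. In each pair, $\hbh\sim\CN(\mathbf0,(1-D)\bI)$, and $\bx$ is independent and uniform on the sphere of radius $\sqrt s$. The device selects one of its message's pairs with probability proportional to $\exp(-\|\tbh-\hbh\|^2/D)$, and sends its $\bx$.

The soft-covering lemma \cite{Cuff} concerns a uniformly chosen word from $M$ independent random codewords, passed through a channel with information density $\imath$. It bounds the expected total variation between the resulting output law and the true output law by $\Pr\{\imath>\ln M-t\}+\frac12e^{-t/2}$. For the channel $\tbh=\hbh+\CN(\mathbf0,D\bI)$ we have $\imath/L\to\ln(1/D)$ in probability. Up to vanishing total variation, we may therefore assume that the pair is selected uniformly and that $\tbh$ is generated from it by this channel.

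\emph{Decoding.} In that model, $\bh\sim\CN(\mathbf0,\bI)$ is independent of $\bx$, so $\bY$ has density $q_s$. Given $\hbh$, the vector $\bh$ has covariance $\upsilon\bI$. Lemma \ref{lem:budget} applies, and the Gaussian calculation for \eqref{eq:leak1} holds with $\upsilon$ in place of $\kappa$. The transmitted pair thus satisfies
\[
\frac1L\ln\frac{p(\bY|\hbh,\bx)}{q_s(\bY)}=\cI(s)-\ln(1+s\upsilon)+o_P(1).
\]
The server looks for a unique pair at which this statistic exceeds $\Gamma=\cI(s)-\ln(1+s\upsilon)-\epsilon$. Any other pair is independent of $\bY$, and passes with probability at most $e^{-L\Gamma}$. By \eqref{eq:D} there are at most $4e^{L(\Gamma-\epsilon)}$ pairs. The error probability therefore vanishes.

\emph{Beamforming.} After decoding, the server knows $\hbh$ and $\bY\bar\bx/\sqrt s=\sqrt s\,\bh+\CN(\mathbf0,\bI)$. The resulting Gaussian estimate of $\tbh$ has error variance per coordinate
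\[
D'=\frac{D(1+\kappa s)}{1+s\upsilon}=(1+\kappa s)e^{-\cI(s)+R'+3\epsilon}\le(1-\theta)e^{3\epsilon}.
\]
The server beams along this estimate, or along a fixed direction if decoding fails or the estimate is zero. By the law of large numbers, $|\tbh^\sH\bu|^2/L\to1-D'$ in probability. Fatou's lemma and a small enough $\epsilon$ finish the proof. The construction is symmetric in the messages.

\subsection{Proof of Theorem \ref{thm:region}}\label{app:region}
\emph{Converse.} Fix weights $c_k,c_k'\ge0$ and consider one block. Let $\cF$ contain the seed, all private data and randomness, and all channels and noises of earlier blocks.

The inputs of a device depend on the current channels only through its own channel and the common outputs. The likelihood therefore factorizes over devices. Consequently their channels are independent given $\cF$ and $\bY_1,\dots,\bY_K$. Let $\bM_k$ be the conditional mean of $\tbh_k\tbh_k^\sH$ given these variables. Then
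\[
\mE\tr(\bM_k\bM_l)=\mE|\tbh_k^\sH\tbh_l|^2=L,\qquad k\ne l .
\]
Put $\bB_k=c_k\Lambda_k\bM_k$. The matrix $\sum_k\bB_k$ has the same norm as the block matrix with entries $\bB_k^{1/2}\bB_l^{1/2}$. Bounding the off-diagonal part by its Frobenius norm gives
\[
\Big\|\sum_k\bB_k\Big\|\le\max_k\|\bB_k\|+\Big(\sum_{k\ne l}\tr\bB_k\bB_l\Big)^{1/2}.
\]
Let $k^*$ attain the maximum. Let $\bu_k$ be a top eigenvector of $\bM_k$, with alignment $a_k$. The covariance $\bQ$ is determined by $\cF$ and the outputs, so
\begin{equation}\label{eq:harv}
\mE\sum_k\frac{c_k\Lambda_k}L\tbh_k^\sH\bQ\tbh_k\le\frac1L\mE\Big\|\sum_k\bB_k\Big\|\le\sum_kc_k\Lambda_k\mE\big[\mathbf1_{\{k=k^*\}}a_k\big]+O(L^{-1/2}).
\end{equation}

Now fix $k$. Let $\mathcal O$ contain the seed and the data, randomness, channels and noises of the other devices in all blocks. Given $\cF$ and $\mathcal O$, the other current outputs are causal functions of $\bY_k$. The inputs of device $k$ and the beam $\bu_k$ then form a strategy in the sense of Section III. Proposition \ref{prop:conv} supplies $\varrho_k$ and an admissible triple. Setting the alignment in this triple to zero for $k\ne k^*$ preserves admissibility, and produces a random point of $\cP$.

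The message of device $k$ is independent of $\mathcal O$. Given $\mathcal O$, all outputs are functions of those on sub-band $k$. Apply the chain rule over blocks. In each term, replace the message by $\cF$ and the output law by $q$; both changes can only increase the term. The server's information about the message is thus at most $L\sum_{\rm blocks}\mE\varrho_k$.

The energy spent on computation is at most the total harvest minus the total transmit energy. Average \eqref{eq:harv} over the blocks, and use Proposition \ref{prop:conv} and Fano's inequality. Every point of $\cC_L$ then satisfies
\begin{equation}\label{eq:support}
\sum_k(c_ke_k+c_k'R_k)\le\max_{(e',R')\in\cP}\sum_k(c_ke_k'+c_k'R_k')+o(1),
\end{equation}
where $o(1)$ refers to $L\to\infty$. The set $\operatorname{conv}\cP-\mR_+^{2K}$ is closed and convex, so separation places every limit point in $\cC$.

When $c'=0$, Fano's inequality is not needed. In that case \eqref{eq:support} holds for the expected computation energies per block of any protocol, uniformly in $N$.

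\emph{Achievability.} It suffices to approach the nonnegative points of $\operatorname{conv}\cP$. By Lemma \ref{lem:face}, devices with $\psi(\Lambda_k)=0$ can stay silent. For each other device, mix in a small weight of the point at which it alone transmits and nets $\psi(\Lambda_k)$. We may thus assume that the target is a finite rational mixture, with $e_k>0$ for every device that is not silent.

Cycle through the points of the mixture. In each block every device uses Proposition \ref{prop:ach} with a fresh codebook, and the server beams to the device with $\theta_k>0$, if there is one. Device $k$ computes at the constant energy $e_k-2\Lambda_k\delta$ per block, with $\delta$ small. Fix a large $L$, and count only the harvest from the device's own beams. Its net gains over successive cycles are then independent and identically distributed, bounded below, and positive in mean.

We start with a charging period, as in \cite{OU}. For $\delta N$ blocks the devices are idle and $\bQ=\bI/L$. Device $k$ stores at least $\delta N\Lambda_k/(2L)$ units, except with probability $e^{-\Omega(N)}$. By Chernoff's inequality and a union bound, the probability that it later runs out of energy is also $e^{-\Omega(N)}$.

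For each point of the mixture, block errors are independent and have probability less than $\delta$. Protect the block messages by an outer code of relative distance $5\delta$. By the Gilbert--Varshamov bound, this loses a fraction $5\delta+O(1/L)$ of the rate. Its error probability decays exponentially in its length. Letting $L\to\infty$ and then $\delta\to0$ completes the proof.

\subsection{Proof of Theorem \ref{thm:learn}}\label{app:learn}
By H\"older's inequality,
\begin{equation}\label{eq:Vmin}
V=\min_\tau\frac1{K^2}\sum_k\frac{\sigma_k^2}{\varphi_k(\tau_k\psi(\Lambda_k))},
\end{equation}
where $\tau$ ranges over probability vectors.

\emph{Lower bound.} We use the van Trees argument \cite{GL}. Let $F_k(\bw)=\frac\mu2\|\bw\|^2-\vartheta_kw_1$. A sample gradient is $\mu\bw-(\chi,0,\dots,0)$, where $\chi\in\{\pm\sigma_k\}$ has mean $\vartheta_k$. Draw the $\vartheta_k$ independently from a smooth density on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite Fisher information $I_\epsilon$. For small $\epsilon$, these problems satisfy Assumption \ref{ass}. With $\bar\vartheta=\frac1K\sum_k\vartheta_k$, we have $\|\nabla F(\widehat\bw)\|\ge|\mu\widehat w_1-\bar\vartheta|$.

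Given the channels, noises and protocol randomness, the available energy is bounded. The protocol is then a finite decision tree in the samples. Let $B_k$ be the number of samples that device $k$ evaluates. Let $U_k$ be the derivative in $\vartheta_k$ of the log-prior plus the log-likelihood of the evaluated samples. Integration by parts gives
\[
\mE[(\mu\widehat w_1-\bar\vartheta)U_k]=1/K .
\]
The scores of successive samples are martingale differences, with conditional variance $1/(\sigma_k^2-\vartheta_k^2)$ for a sample of device $k$. Hence the $U_k$ are orthogonal, and $\mE U_k^2\le I_\epsilon+\mE B_k/(\sigma_k^2-\epsilon^2)$.

Let $\bar e_k$ be the expected computation energy per block. By concavity, $\mE B_k\le N\varphi_k(\bar e_k)$. Bessel's inequality now gives
\[
N\,\mE\|\nabla F(\widehat\bw)\|^2\ge\frac1{K^2}\sum_k\left(\frac{I_\epsilon}N+\frac{\varphi_k(\bar e_k)}{\sigma_k^2-\epsilon^2}\right)^{-1}.
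\]
We have $\bar e_k\le\Lambda_k$. By \eqref{eq:support} with $c'=0$ and Lemma \ref{lem:face}, every limit point of $(\bar e_k)_k$ as $L\to\infty$ is dominated by some $(\tau_k\psi(\Lambda_k))_k$. Let $N\to\infty$, then $L\to\infty$, then $\epsilon\to0$. By \eqref{eq:Vmin} the limit is at least $V$, also when $V=\infty$.

\emph{Upper bound.} Suppose $V<\infty$, and let $\tau$ attain \eqref{eq:Vmin}. We use mini-batch FEEL with iterate averaging \cite{PJ}. Fix a small $\delta>0$ and a large $L$. The scheme of Appendix \ref{app:region} gives each device a positive upload rate and computation energy at least $(1-\delta)\tau_k\psi(\Lambda_k)$ per block, after a charging period of at most $\delta N$ blocks.

Divide the remaining time into $J=\lfloor N^{1/4}\rfloor$ rounds. In the first fraction $1-\delta$ of round $j$, device $k$ averages at least $(1-O(\delta))\varphi_k(\tau_k\psi(\Lambda_k))N/J$ sample gradients at $\bw_j$. In the rest of the round it uploads the average, rounded to within $1/N$. Starting from $\bw_0=\mathbf0$, the server takes steps of size $1/\mu$.

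First consider the ideal run, with no battery or decoding failures. It satisfies
\[
\bw_{j+1}=\bw_j-\mu^{-1}\big(\nabla F(\bw_j)+\bm\epsilon_j+\bm\epsilon_j'\big).
\]
Here $\|\bm\epsilon_j'\|\le1/N$, and the $\bm\epsilon_j$ are martingale differences with
\[
\|\bm\epsilon_j\|\le\Phi,\qquad\mE\|\bm\epsilon_j\|^2\le(1+O(\delta))\frac{VJ}N,\qquad\mE\|\bm\epsilon_j\|^4=O\Big(\frac{J^2}{N^2}\Big).
\]
The map $\bw\mapsto\bw-\nabla F(\bw)/\mu$ is a contraction with factor $1-\mu_0/\mu$. The iterates therefore stay in a fixed ball, and each upload needs $O(\ln N)$ bits. By Minkowski's inequality, $\mE\|\bw_j-\bw^*\|^4=O(J^2/N^2)$ for $j\ge j_0=\lceil\delta J\rceil$.

Let $\widehat\bw$ be the average of $\bw_{j_0},\dots,\bw_{J-1}$, and put $J'=J-j_0$. Summing the recursion gives
\[
\frac1{J'}\sum_{j=j_0}^{J-1}\nabla F(\bw_j)=\frac{\mu(\bw_{j_0}-\bw_J)}{J'}-\frac1{J'}\sum_{j=j_0}^{J-1}(\bm\epsilon_j+\bm\epsilon_j').
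\]
The martingale term has mean square at most $(1+O(\delta))V/N$. The other terms on the right have mean square $o(1/N)$. Since the Hessian is Lipschitz, the left side differs from $\nabla F(\widehat\bw)$ by at most $\frac{\mu_1}{J'}\sum_{j=j_0}^{J-1}\|\bw_j-\bw^*\|^2$. This difference has mean square $O(J^2/N^2)=o(1/N)$.

The actual run differs from the ideal run with probability at most $Je^{-\Omega(N/J)}$. The server projects its output onto the fixed ball, which changes nothing in the ideal run and bounds the loss otherwise. Failures therefore contribute $o(1/N)$. All these estimates are uniform over the problem class, so $\limsup_NN\mathcal R_L(N)\le(1+O(\delta))V$ for all large $L$. Letting $\delta\to0$ completes the proof.

\end{document}
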